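# Finding Most Influential Sets in $n+1$ Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

A *most influential set* (MIS) is a group of $k$ out of $n$ observations whose deletion moves an estimate the furthest. For univariate least squares, Konrad and Kuschnig (2026) find one with Dinkelbach's method and bound the number of updates by a quantity that can reach $\binom nk+1$. We determine the worst case exactly. From any seed at or below the optimum, $n+1$ updates suffice, and this number is attained for every $n$ and $k$. The same iteration is exact for scalar $M$-estimators with differentiable convex losses, where its worst case is exactly $2+\sum_{p=1}^{n-k}\lceil k/p\rceil$. For i.i.d. least-squares data satisfying moment and anti-concentration conditions, the count falls to $\mathcal O(\log\log n)$, and to $\mathcal O(1)$ per set size under warm starts.

## 1 Introduction

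Most influential sets describe the worst that deleting data can do to an estimate. Given a budget $k$, the task is to choose, among $\binom nk$ candidates, the observations whose removal lowers the estimate the most. Practical methods often settle for an approximation, based on influence functions (Broderick et al., 2021) or greedy search (Kuschnig et al., 2021; Weiner et al., 2027).

Konrad and Kuschnig (2026) solve the problem exactly for residualized univariate least squares. Their algorithm is the method of Dinkelbach (1967): rank the observations by their scores at the current estimate, delete the top $k$, refit, and repeat. Their Theorem 1 guarantees an optimal set within $M+1$ updates, where $M$ is the number of distinct influence values. For generic data, $M=\binom nk$. On their simulation grid, no run needs more than six updates.

Results from fractional programming and discrete geometry reduce the guarantee to a polynomial, but leave it superlinear in $n$ (see Section 2.3). They do not cover general convex losses, and they do not account for the small counts seen in practice.

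In this paper, we find the exact worst case, which amounts to replacing $M$ by $n$. The proof separates the suboptimal updates into two kinds. At most $k$ of them retain some observation for the last time. Each of the others can be charged to a different member of the final retained sample, which limits their number to $n-k-1$.

### 1.1 Contributions

We prove three results.

- **Least squares.** The algorithm stops within $n+1$ updates from any seed at or below the optimum, including the default seed and warm starts. The bound is attained for all $1\le k<n$.
- **Convex losses.** The iteration finds exact MIS for scalar convex $M$-estimators. Its worst-case number of refits is $2+\sum_{p=1}^{n-k}\lceil k/p\rceil$ for all $1\le k<n$.
- **Random data.** With probability tending to one, least squares needs $\mathcal O(\log\log n)$ updates from the default seed and $\mathcal O(1)$ from a warm start, simultaneously for all $k\le(1-\alpha)n$ with $\alpha>0$ fixed.

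### 1.2 Outline

Section 2 sets up the problem and reviews known bounds. Section 3 gives the algorithm and the three theorems, with proof sketches. Section 4 discusses their scope, and Section 5 concludes. Complete proofs are in the Appendix.

## 2 Scalar Estimation Setting

We describe influence through estimating equations, which lets us treat least squares and other losses together.

### 2.1 Model and Estimation

Observation $i\in[n]=\{1,\dots,n\}$ has a convex, differentiable loss $\ell_i:\mathbb R\to\mathbb R$. The estimate $\hat\beta$ is a minimizer of $\sum_i\ell_i$, which we assume exists. The leading case is *least squares* on fixed residualized inputs,

$$\ell_i(\beta)=\tfrac12(\tilde y_i-\tilde x_i\beta)^2 .$$

Other examples are Huber, logistic, and Poisson regression with one free coefficient and fixed offsets.

### 2.2 Influence and Most Influential Sets

Fix $1\le k<n$ and let $m=n-k$. Deleting a set $S$ of size $k$ leaves the *retained set* $R=[n]\setminus S$ of size $m$.

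**Assumption 1 (Unique refits).** For every $S$ of size $k$, the loss $\sum_{i\notin S}\ell_i$ has a unique minimizer $\hat\beta_{-S}$.

For least squares, this is the positive-denominator assumption of Konrad and Kuschnig (2026).

**Definition (Most Influential Set).** The influence of $S$ is $\Delta(S)=\hat\beta-\hat\beta_{-S}$. A size-$k$ MIS is a set attaining $\eta^\star=\eta_k^\star=\max_{|S|=k}\Delta(S)$. We set $\eta^\star_0=0$.

The opposite direction follows by reflecting $\beta$. Define the *scores*

$$f_i(\eta)=\ell_i'(\hat\beta-\eta),\qquad f(R;\eta)=\sum_{i\in R}f_i(\eta).$$

More generally, for any vector $a$ we write $a(R)=\sum_{i\in R}a_i$.

**Proposition 1 (Leave-set-out Root Form).** *Each $f_i$ is nonincreasing. Under Assumption 1, if $|S|=k$ and $R=[n]\setminus S$, then $f(R;\eta)$ has the sign of $\Delta(S)-\eta$.*

*Proof.* Convexity makes $\ell_i'$ nondecreasing. The sum $f(R;\eta)$ vanishes exactly when $\hat\beta-\eta$ minimizes the retained loss, that is, when $\eta=\Delta(S)$. ∎

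For least squares, the scores are affine:

$$f_i(\eta)=-(w_i+\eta c_i),\qquad w_i=\tilde x_i(\tilde y_i-\tilde x_i\hat\beta),\qquad c_i=\tilde x_i^2 .$$

Since $w([n])=0$, the root is the ratio $\Delta(S)=w(S)/c(R)$ used by Konrad and Kuschnig (2026).

### 2.3 Limitations of Existing Bounds

The least-squares problem is equivalent to choosing a subset with maximum weighted average (Eppstein and Hirschberg, 1997; Kane and Kane, 2006). Three lines of work bear on it.

- *Fractional programming.* For a ratio of linear functions on any subset of $\{0,1\}^n$, Dinkelbach's method takes $\mathcal O(n^2\log^2n)$ iterations (Radzik, 1998), improved to $\mathcal O(n^2\log n)$ by Wang et al. (2006). Dadush et al. (2021) obtain $\mathcal O(n\log n)$ for a variant with look-ahead steps.
- *Counting $k$-sets.* The algorithm only selects sets that a line cuts off from the points $(c_i,w_i)$. There are $\mathcal O(nk^{1/3})$ of these (Dey, 1998). For $k=n/2$, OpenAI (2026) gives $\mathcal O(n^{4/3-\varepsilon})$, and Gu has announced $n^{1+o(1)}$ (as reported in arXiv:2612.34200). This route cannot give a linear bound, since there can be $ne^{\Omega(\sqrt{\log k})}$ such sets for $k\le n/2$ (Tóth, 2001).
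- *Other algorithms.* Eppstein and Hirschberg (1997) solve the weighted-average problem in $\mathcal O(n)$ time by a different, geometric method. It relies on affine scores, and its running time does not bound the length of the Dinkelbach iteration.

## 3 Method

### 3.1 Algorithm and Ascent

**Algorithm 1 (MIS selection by refitting).** Given a seed $\eta_0$ (by default $0$), repeat for $t=0,1,2,\dots$

1. *Set:* let $R_t$ index the $m$ largest scores $f_i(\eta_t)$, and let $S_t=[n]\setminus R_t$.
2. *Update:* $\eta_{t+1}\leftarrow\Delta(S_t)$.
3. *Stop:* if $\eta_{t+1}=\eta_t$, return $S_t$.

Ties may be broken arbitrarily. For least squares, this is Algorithm 1 of Konrad and Kuschnig (2026) in exact arithmetic. We write $U$ for the number of updates, including the last one, which only confirms optimality. The next proposition is Dinkelbach's ascent argument.

**Proposition 2 (Ascent).** *Under Assumption 1, there is a first index $N$ with $\eta_N=\eta^\star$. Algorithm 1 returns an MIS after $U=N+1$ updates. The iterates satisfy $\eta_1<\dots<\eta_N$, and also $\eta_0<\eta_1$ if $\eta_0<\eta^\star$. The default seed $0$ and the warm start $\eta^\star_{k-1}$ are at most $\eta_k^\star$.*

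*Proof.* Every update gives $\eta_{t+1}\le\eta^\star$. Let $R$ be the complement of an MIS, so that $f(R_t;\eta_t)\ge f(R;\eta_t)$. By Proposition 1, $\eta_t<\eta^\star$ implies $\eta_{t+1}>\eta_t$, and $\eta_t=\eta^\star$ implies $\eta_{t+1}=\eta^\star$. There are finitely many influence values, so $N$ exists.

At each of the two seeds, some set of more than $m$ scores sums to zero. Its $m$ largest members have a nonnegative sum, so the seed is at most $\eta^\star_k$. ∎

### 3.2 Exact Worst Case for Least Squares

**Theorem 1 (Linear Exact MIS Selection).** *Let $1\le k<n$, and consider least squares under Assumption 1.*

1. *If $\eta_0\le\eta^\star$, Algorithm 1 returns an MIS after at most $n+1$ updates. From any other seed, it needs at most $n+2$.*
2. *There are data and a seed $\eta_0<\eta^\star$ for which it makes exactly $n+1$ updates, with every selected set unique. On the same data, the default seed gives exactly $n$ updates.*

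*Proof sketch.* Call a suboptimal iteration *recurrent* if every observation it retains is retained again later. At most $k$ suboptimal iterations are not recurrent.

Let $r_i\ge0$ be the margin by which observation $i$ clears the final selection threshold. At most $m-1$ margins are positive. Let $d_t$ and $\rho_t$ be the total and the largest margin in the deleted set $S_t$. Two affine scores cross only once, so a dropped observation can return only alongside all those that displaced it. Together with the normal equation, this gives

$$d_t\ge d_{t+1}+\rho_{t+1}$$

at each recurrent iteration. Read backwards in time, $d_t$ therefore passes a new partial sum of the sorted margins at each such iteration, which can happen at most $m-1$ times. See Appendix A1. ∎

Measuring progress at the optimal parameter follows Dadush et al. (2021), and partial sums of sorted weights were used to count Newton steps by Goemans et al. (2017). Those analyses rest on geometric decay. Here the displayed inequality takes its place and loses no constant factor.

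**Remark 3.1 (Ridge).** The upper bound uses only that the scores are affine and nonincreasing. It therefore covers the stabilized ratio $w(S)/(c(R)+\lambda)$, on replacing $c_i$ by $c_i+\lambda/m$.

### 3.3 Exact Worst Case for Convex Losses

Konrad and Kuschnig (2026) list general $M$-estimators among the limitations of their method. Nonlinear scores can cross arbitrarily often, so the bounds in Section 2.3 do not apply. Monotonicity alone still gives a near-linear bound. Define

$$\Phi(n,k)=\sum_{p=1}^{n-k}\Big\lceil\frac kp\Big\rceil .$$

**Theorem 2 (Exact MIS Selection for Convex Losses).** *Let $1\le k<n$. Under Assumption 1, Algorithm 1 returns an MIS after at most $\Phi(n,k)+2$ updates from any seed. There are strongly convex, continuously differentiable losses and a seed $\eta_0<\eta^\star$ that attain this number, with every selected set unique.*

*Proof sketch.* Let $v_1\le\dots\le v_m$ be the retained scores at $\eta_{N-1}$. Each suboptimal refit leaves, for some $p$, at least $p$ of its retained scores below $v_p$. The groups belonging to the same $p$ are disjoint, and at most $k+p-1$ scores are below $v_p$ at $\eta_{N-1}$. Hence $p$ occurs at most $\lceil k/p\rceil$ times. A construction in $m$ phases exhausts all of these allowances. See Appendix A2. ∎

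**Remark 3.2 (Cost of nonlinearity).** The identity $\lceil k/p\rceil=1+\lfloor(k-1)/p\rfloor$ and the usual bounds on harmonic sums give

$$\max\{n-1,\;k\ln\min(k,m)\}\le\Phi(n,k)\le n-1+k\ln\min(k,m).$$

The two worst cases, $n+1$ and $\Phi(n,k)+2$, agree exactly when $k\le2$ or $m=1$. At $k=n/2$, their ratio grows like $\frac12\ln n$.

### 3.4 Iteration Counts for Random Data

The data attaining Theorem 1 have scores that nearly coincide at many different scales. Random samples are unlikely to have this structure.

**Assumption 2 (Regular sampling).** The pairs $(\tilde x_i,\tilde y_i)$ are i.i.d. from a fixed law with $\mathbb E[\tilde x^4]<\infty$ and $\mathbb E[\tilde x^2\tilde y^2]<\infty$. There are $L<\infty$ and $\gamma\in(0,1]$ such that, for every $\beta\in\mathbb R$ and every closed interval $E$,

$$\Pr\{\tilde x(\tilde x\beta-\tilde y)\in E\}\le L|E|^\gamma .$$

The last condition holds if $\tilde y$ has a bounded conditional density given $\tilde x$ and $\mathbb E|\tilde x|^{-\gamma}<\infty$. This allows Gaussian regressors and centered binary treatments.

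**Theorem 3 (Typical Iteration Counts).** *Consider least squares under Assumption 2, and fix $\alpha\in(0,1)$. There is a constant $C$, depending only on $\alpha$ and the sampling law, such that the following holds with probability tending to one. Simultaneously for all $1\le k\le(1-\alpha)n$, the default seed gives*

$$U\le C\left(1+\log\frac{\log 2n}{\log(2n/k)}\right),$$

*and the warm start $\eta_0=\eta^\star_{k-1}$ gives $U\le C$.*

The first bound is always $\mathcal O(\log\log n)$. It is $\mathcal O(1)$ when $k\le n^{1-\delta}$ for a fixed $\delta>0$.

*Proof sketch.* Only observations near the final threshold can be selected wrongly, and anti-concentration makes them rare. The gap $\xi_t=\eta^\star-\eta_t$ then satisfies $\xi_{t+1}\le C\xi_t\max\{\xi_t^{\gamma/4},n^{-1/6}\}$. This is a finite-sample form of the superlinear convergence studied by Schaible (1976). Once the gap is below a suitable power of $1/n$, only boundedly many observations remain undecided. See Appendix A3. ∎

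## 4 Discussion

### 4.1 Practical Use

Theorems 1 and 2 give iteration limits that depend only on $n$ and $k$. They hold with duplicated records, ties, and arbitrary leverage. Theorem 2 also shows that exact MIS for a scalar convex $M$-estimator require only score evaluation, selection, and the existing fitting routine.

Theorem 3 supports warm starts when tracing MIS across set sizes. It is consistent with the applications of Konrad and Kuschnig (2026), who report at most four iterations per size on their benchmark datasets.

### 4.2 Limitations

Our results count exact updates. They do not improve the $\mathcal O(n)$ running time of Eppstein and Hirschberg (1997) for a single least-squares problem, which is already optimal. For the default seed alone, Theorem 1 locates the worst case only within $\{n,n+1\}$.

Theorem 3 requires independent inputs, such as oracle residuals, and does not cover cross-fitted ones. We do not prove a matching lower bound for it.

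### 4.3 Extensions

The upper bound of Theorem 1 extends to stratified deletion. With fixed quotas in $B$ strata, at most $n-B+2$ updates are needed (Remark A1.1). We leave open whether a linear bound holds under general matroid constraints, or when some $c_i$ are negative, as with instrumental variables.

## 5 Conclusion

Alternating between top-$k$ deletion and refitting finds a most influential set for least squares within $n+1$ updates from any seed at or below the optimum. For scalar convex losses, the count is $2+\sum_{p\le n-k}\lceil k/p\rceil$. Neither number can be lowered for any $n$ or $k$. On regular random samples, the least-squares count is at most doubly logarithmic, and warm starts make it bounded.

## Impact Statement

This work gives guarantees for a robustness diagnostic. Such diagnostics can be misused to choose deletions that favor a conclusion. They also let auditors check how far any deletion of a given size could move it.

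## A1 Proof of Theorem 1

### Problem Formulation

A seed above $\eta^\star$ is replaced by one at or below it after one update. For the upper bound, it therefore suffices to assume $\eta_0<\dots<\eta_N=\eta^\star$ with $N\ge1$, and to prove $N\le n$. The sets $R_0,\dots,R_{N-1}$ are distinct, because their roots are. All set indices below lie in $\{0,\dots,N-1\}$.

Observations with identical score functions are interchangeable. In each $R_t$, replace the members of each such class by the same number of its lowest-indexed members. This gives a valid run with the same iterates. In that run, $i\in R_s\setminus R_t$ and $j\in R_t\setminus R_s$ never have identical score functions.

Let $R^\star=R_{N-1}$. By Proposition 1, it maximizes $f(R;\eta^\star)$, so it holds $m$ largest scores at $\eta^\star$. Define

$$\theta=\min_{i\in R^\star}f_i(\eta^\star),\qquad u_i(\eta)=f_i(\eta)-\theta,\qquad r_i=\max\{u_i(\eta^\star),0\}.$$

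Then $r_i=u_i(\eta^\star)$ on $R^\star$ and $r_i=0$ elsewhere. At most $m-1$ of the margins $r_i$ are positive.

For $\eta\le\eta^\star$, all $m$ members of $R^\star$ have $u_i(\eta)\ge0$. Hence so does every observation retained at $\eta$. Since $u_i$ is nonincreasing,

$$u_i(\eta_s)\ge r_i\qquad\text{for all } i\in R_s. \tag{1}$$

Set

$$d_t=r(S_t),\qquad \rho_t=\max_{i\in S_t}r_i .$$

Call $t\in\{0,\dots,N-2\}$ *recurrent* if every $i\in R_t$ belongs to some $R_s$ with $s>t$.

### Upper Bound

**Lemma 1 (Exchange).** *Let $t<s$, $i\in R_s\setminus R_t$, and $j\in R_t\setminus R_s$. Then $c_j>c_i$, $u_i(\eta)>u_j(\eta)$ for all $\eta>\eta_s$, and $r_i\ge r_j$. Consequently, $d_t\ge d_s$ and $\rho_t\ge\rho_s$.*

*Proof.* The affine function $u_i-u_j$ is not identically zero. It is nonpositive at $\eta_t$ and nonnegative at $\eta_s$, so its slope $c_j-c_i$ is positive. This gives the first three claims. The set $S_s$ arises from $S_t$ by replacing indices of type $i$ by equally many of type $j$, which gives the last. ∎

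**Lemma 2 (Returning Observations).** *Let $t$ be recurrent, and put $z_i=u_i(\eta_{t+1})$. Then $z_i\ge r_i$ for all $i\in R_t$, and*

$$\sum_{i\in R_t}(z_i-r_i)\ \ge\ d_{t+1}+\rho_{t+1}. \tag{2}$$

*Proof.* Each $i\in R_t$ lies in some $R_s$ with $s\ge t+1$. Hence $z_i\ge u_i(\eta_s)\ge r_i$ by (1).

Write $d=d_{t+1}$, $\rho=\rho_{t+1}$, and $\bar r_i=\min\{r_i,\rho\}$. Note that $\bar r(S_{t+1})=d$.

Every $i\in R_{t+1}$ has $z_i\ge r_i\ge0$ by (1). It also has $z_i\ge\rho$. Indeed, if $\rho>0$, some $b\in S_{t+1}$ has $u_b(\eta^\star)=\rho$, and then $z_i\ge z_b\ge\rho$. Therefore

$$z_i-r_i\ge\rho-\bar r_i\qquad\text{for all } i\in R_{t+1}. \tag{3}$$

Let

$$I=R_{t+1}\setminus R_t,\qquad J=R_t\setminus R_{t+1},\qquad K=R_t\cap R_{t+1},$$

and put $q=|I|=|J|$ and $J_0=\{j\in J:r_j=0\}$. Pair $I$ with $J$ by any bijection.

*Case 1: $J_0$ is empty.* By Lemma 1, each pair $(i,j)$ has $r_i\ge r_j>0$. Both margins thus equal the values of $u$ at $\eta^\star$, and

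$$z_j-r_j=c_j(\eta^\star-\eta_{t+1})\ge c_i(\eta^\star-\eta_{t+1})=z_i-r_i .$$

Using (3) and then $\bar r([n])\le(m-1)\rho$,

$$\sum_{i\in R_t}(z_i-r_i)\ge\sum_{i\in R_{t+1}}(z_i-r_i)\ge m\rho-\bar r([n])+d\ge\rho+d .$$

*Case 2: $J_0$ is not empty.* Choose $j_0\in J_0$ with the smallest $z_j$, and put $\mu=z_{j_0}\ge0$. Since $t$ is recurrent, $j_0\in R_s$ for some $s\ge t+2$.

At $\eta_s$, every member of $I$ scores strictly above $j_0$, by Lemma 1. So does every $i$ with $r_i>\mu$, because

$$u_i(\eta_s)\ge u_i(\eta^\star)=r_i>\mu\ge u_{j_0}(\eta_s).$$

All of these observations lie in $R_s\setminus\{j_0\}$. Hence $m-q-1\ge0$, and at most $m-q-1$ indices outside $I$ have a margin above $\mu$.

By the pairing and Lemma 1, at least $q-|J_0|$ members of $I$ have a positive margin. Hence at most $m-q-1+|J_0|$ indices outside $I$ have a positive margin.

List the indices outside $I$ by decreasing margin. The first $m-q-1$ have $\bar r_i\le\rho$, the next $|J_0|$ have $\bar r_i\le\mu$, and the rest have $\bar r_i=0$. Since $[n]\setminus I$ is the disjoint union of $K$ and $S_{t+1}$,

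$$\bar r(K)+d\le(m-q-1)\rho+|J_0|\mu .$$

Finally, use $z_j-r_j\ge\mu$ on $J_0$, $z_j-r_j\ge0$ on $J\setminus J_0$, and (3) on $K$. This gives

$$\sum_{i\in R_t}(z_i-r_i)\ge|J_0|\mu+(m-q)\rho-\bar r(K)\ge\rho+d .\qquad\blacksquare$$

**Lemma 3 (Progress).** *If $t$ is recurrent, then $d_t>0$ and $d_t\ge d_s+\rho_s$ for all $s>t$.*

*Proof.* We have $f(R_t;\eta_{t+1})=0=f(R^\star;\eta^\star)$. Subtracting $m\theta$ from both sides gives $z(R_t)=r(R^\star)=r([n])$. The left side of (2) therefore equals $d_t$. Lemmas 1 and 2 now give $d_t\ge d_s+\rho_s$.

All terms on the left of (2) are nonnegative. Take $j\in R_t\setminus R_{t+1}$. It has $c_j>0$ by Lemma 1, and it belongs to some $R_s$ with $s\ge t+2$. Hence $z_j>u_j(\eta_s)\ge r_j$, so $d_t>0$. ∎

**Main Argument.** If $t\le N-2$ is not recurrent, some observation is retained for the last time at $t$. It lies outside $R^\star$, and different $t$ give different observations. There are thus at most $k$ such indices.

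List the positive margins as $r_{(1)}\le\dots\le r_{(P)}$, where $P\le m-1$. List the recurrent indices backwards in time as $t_1>t_2>\cdots$. We claim that, for each $h$ in this list,

$$d_{t_h}>r_{(1)}+\dots+r_{(h-1)}. \tag{4}$$

For $h=1$, this says $d_{t_1}>0$, which holds by Lemma 3. Suppose (4) holds for $h$. Then $S_{t_h}$ contains a positive margin other than the first $h-1$, so $h\le P$ and $\rho_{t_h}\ge r_{(h)}$. If $t_{h+1}$ exists, Lemma 3 gives $d_{t_{h+1}}\ge d_{t_h}+\rho_{t_h}$, which proves (4) for $h+1$.

There are therefore at most $P$ recurrent indices. In total, $N-1\le k+P\le n-1$, so $U=N+1\le n+1$. ∎

**Remark A1.1 (Strata).** Suppose the data are split into $B$ strata, each with a fixed deletion quota that is neither zero nor the whole stratum. Let Algorithm 1 select within strata, starting at or below the constrained optimum. The ascent argument is unchanged.

Define $\theta$ and the classes of identical scores separately in each stratum. Lemmas 1 and 2 do not use the equation $f(R_t;\eta_{t+1})=0$, so they hold within each stratum. Summing (2) over strata gives Lemma 3. Each stratum has a member of $R^\star$ with zero margin, so $P\le m-B$ and $U\le n-B+2$.

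### Lower Bound

**Step 1: data.** Let $\varepsilon=1/(33n^3)$. Let $\sigma$ be the permutation of $[n]$ with

$$\sigma_m>\sigma_{m+1}>\sigma_{m-1}>\sigma_{m-2}>\dots>\sigma_1>\sigma_{m+2}>\dots>\sigma_n,$$

where empty ranges are omitted. Define

$$c_i=10n+\sigma_i,\qquad a_i=\begin{cases}\varepsilon^i,&i<m,\\-\varepsilon^i,&m\le i<n,\\0,&i=n,\end{cases}\qquad V_h=\begin{cases}[m+1]\setminus\{h\},&1\le h<m,\\ [m-1]\cup\{h\},&m\le h\le n.\end{cases}$$

With $\bar a=a(V_n)/m$, set $\tilde x_i=\sqrt{c_i}$ and $\tilde y_i=(\bar a-a_i)/\sqrt{c_i}$. Then $\ell_i'(\beta)=a_i+c_i\beta-\bar a$.

In the coordinate $\beta=\hat\beta-\eta$, the algorithm retains the $m$ largest values of $a_i+\sigma_i\beta$. If it retains $R$, it moves to

$$\beta(R)=\frac{a(V_n)-a(R)}{c(R)} .$$

**Step 2: selection.** For $h\in[n]$, let $E_h=[3\varepsilon^h,\ \varepsilon^{h-1}/(2n)]$. We show that $V_h$ is the unique selection at any $\beta\in E_h$.

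For $i,j\ge h$, we have $|a_i-a_j|\le2\varepsilon^h<\beta$, so these indices are ranked by $\sigma$. For $i<h\le j$,

$$|a_i|\ge\varepsilon^{h-1}>\varepsilon^h+n\beta\ge|a_j|+|\sigma_i-\sigma_j|\beta .$$

Thus an index $i<h$ ranks above all $j\ge h$ if $i<m$, and below all of them otherwise.

If $h<m$, the selection consists of $1,\dots,h-1$, then $m$ and $m+1$, then the indices strictly between $h$ and $m$. If $h\ge m$, it consists of $1,\dots,m-1$ and $h$. In both cases, it is $V_h$.

**Step 3: updates.** For $h<m$, we have $a(V_n)-a(V_h)=\varepsilon^h+\varepsilon^m+|a_{m+1}|$. For $m\le h<n$, the difference is $\varepsilon^h$. Both values lie in $[\varepsilon^h,2\varepsilon^h]$. Since $10n\le c(V_h)\le11n^2$,

$$\beta(V_h)\in\Big[\frac{\varepsilon^h}{11n^2},\frac{\varepsilon^h}{5n}\Big]\subset E_{h+1}\qquad(h<n).$$

Moreover, $\beta(V_n)=0$, and $V_n$ is the unique selection at $\beta=0$. A seed in $E_1$ therefore visits the distinct sets $V_1,\dots,V_n$ and then confirms $V_n$. This takes $n+1$ updates. The seed has $\beta>0$, so $\eta_0<\eta^\star$.

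**Step 4: default seed.** The seed $\eta_0=0$ corresponds to

$$\hat\beta=\frac{n\bar a-a([n])}{c([n])}=\frac{\frac km\sum_{i<m}\varepsilon^i+\sum_{m\le i<n}\varepsilon^i}{c([n])}.$$

The numerator lies in $[\varepsilon/n,2n\varepsilon]$ and the denominator in $[10n^2,11n^2]$. Hence $\hat\beta\in[\varepsilon/(11n^3),\varepsilon/(5n)]\subset E_2$. The run visits $V_2,\dots,V_n$ and makes $n$ updates. ∎

## A2 Proof of Theorem 2

### Upper Bound

We must show $N-1\le\Phi(n,k)$, and may assume $N\ge2$. Let $v_1\le\dots\le v_m$ be the scores of $R_{N-1}$ at $\eta_{N-1}$. Their sum is positive, because $\eta_{N-1}<\eta_N$. For $p\in[m]$, define

$$T_p=\{i\in[n]:f_i(\eta_{N-1})\ge v_p\}.$$

Then $|T_p|\ge m-p+1$, and every $i\in T_p$ has $f_i(\eta)\ge v_p$ for all $\eta\le\eta_{N-1}$.

**Step 1: labels.** Let $0\le t\le N-2$. The scores of $R_t$ at $\eta_{t+1}$ sum to zero. For some $p$, the $p$-th smallest of them is therefore below $v_p$. Label $t$ with one such $p$, and put

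$$C_t=\{i\in R_t:f_i(\eta_{t+1})<v_p\}.$$

Then $|C_t|\ge p$. Since $\eta_{t+1}\le\eta_{N-1}$, the sets $C_t$ and $T_p$ are disjoint.

**Step 2: disjointness.** Suppose $t'<t$ both have label $p$. Since $|C_t|+|T_p|>m$ and $C_t\subseteq R_t$, some member of $T_p$ lies outside $R_t$. As $t\ge1$, we have $\eta_t\le\eta_{N-1}$, so this member scores at least $v_p$ at $\eta_t$. Hence every member of $R_t$ scores at least $v_p$ at $\eta_t$.

On the other hand, each $i\in C_{t'}$ has $f_i(\eta_t)\le f_i(\eta_{t'+1})<v_p$. Thus $C_{t'}\cap C_t=\varnothing$.

**Step 3: counting.** The sets $C_t$ with label $p$ are disjoint and have at least $p$ elements each. They lie in $[n]\setminus T_p$, which has at most $k+p-1$ elements. Their number is thus at most $\lfloor(k+p-1)/p\rfloor=\lceil k/p\rceil$. Summing over $p$ proves the bound. ∎

### Lower Bound

Write $\Phi=\Phi(n,k)$. We build coordinatewise nonincreasing vectors $z^0,\dots,z^\Phi\in\mathbb R^n$ and then turn them into scores. For $p\in[m]$, now set

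$$v_p=(2m)^p,\qquad a_p=\frac{v_1+\dots+v_p}{p},$$

and put $a_{m+1}=2v_m$ and $V=v_1+\dots+v_m$. Since $a_{p+1}\ge2v_p$, we have $a_p\le v_p\le a_{p+1}-1$.

**Step 1: phases.** We run phases $p=m,m-1,\dots,1$. At the start of phase $p$, the following invariant holds.

- There are $m-p$ *parked* coordinates, with values $v_{p+1},\dots,v_m$.
- The other $k+p$ coordinates form the *pool*, and have distinct values in $(a_{p+1}-1,a_{p+1})$.

Choose $z^0$ to satisfy this for $p=m$.

Phase $p$ has $\lfloor(k+p-1)/p\rfloor$ steps, and steps are numbered $t=0,1,\dots$ across phases. At step $t$, take the $p$ largest pool coordinates that are still untouched in this phase. Together with the parked coordinates, they form the unique set $R_t$ of $m$ largest entries of $z^t$.

To obtain $z^{t+1}$, lower these $p$ coordinates into $(a_p-1,a_p)$ so that their sum is $pa_p-2^{-t-1}$, keeping all entries distinct. Distinctness is automatic for $p=1$ and holds for a generic choice when $p\ge2$. Then

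$$z^{t+1}(R_t)=V-2^{-t-1}. \tag{5}$$

The steps of the phase leave at least one pool coordinate untouched. As part of its last step, park one untouched coordinate at $v_p$, and lower any others to new distinct values in $(a_p-1,a_p)$. These coordinates lie outside $R_t$, so (5) still holds, and the invariant is restored.

There are $\Phi$ steps in all. At the end, the $m$ parked coordinates form the unique top set $R_\Phi$ of $z^\Phi$. Put $z^{\Phi+1}=z^\Phi$, so that $z^{\Phi+1}(R_\Phi)=V$.

**Step 2: scores.** Let $b_t=V-2^{-t}$ for $0\le t\le\Phi$, and let $b_{\Phi+1}=V$. Define

$$g_i(t)=z_i^t-b_t/m\qquad(t=0,\dots,\Phi+1).$$

Since $b_t$ increases strictly, each $g_i$ decreases strictly. Interpolate linearly, and extend to $\mathbb R$ with slope $-1$. For $0\le t\le\Phi$, the unique top set at $t$ is $R_t$, and $\sum_{i\in R_t}g_i(t+1)=0$. At $\Phi+1$, the unique top set is again $R_\Phi$.

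**Step 3: losses.** Let $\ell_i(\beta)=\int_0^\beta g_i(-s)\,ds$. These losses are strongly convex and continuously differentiable, and their scores are $f_i(\eta)=g_i(\eta-\hat\beta)$. From the seed $\eta_0=\hat\beta$, Algorithm 1 produces $\eta_t=\hat\beta+t$ for $t\le\Phi+1$ and then confirms the last value. Hence $U=\Phi+2$. ∎

## A3 Proof of Theorem 3

Throughout, $C$ denotes constants that depend only on $\alpha$ and the sampling law. Taking $E=\{0\}$ in Assumption 2 shows that $c_i>0$ almost surely, so Assumption 1 holds.

**Step 1: a regular event.** We claim that there are constants $D\ge2$ and $h\in\mathbb N$ such that the following hold with probability tending to one. Write $\omega=n^{-2/\gamma}$ and $D'=D+D^{3/2}$.

- **(a)** $\sum_ic_i^2\le Dn$, $\sum_iw_i^2\le Dn$, $|\hat\beta|\le D$, and $c(R)\ge n/D$ whenever $|R|\ge\alpha n$.
- **(b)** For every $\beta$, each closed interval $E$ contains at most $Ln|E|^\gamma+n^{2/3}$ of the values $\ell_i'(\beta)$.
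- **(c)** For every $|\beta|\le D'$, each closed interval of length $\omega$ contains fewer than $h$ of the values $\ell_i'(\beta)$.

The first three parts of (a) follow from the law of large numbers. For the last, choose $\delta>0$ with $\Pr(c_i<\delta)<\alpha/2$. With probability tending to one, at most $\alpha n/2$ of the $c_i$ are below $\delta$, and then $c(R)\ge\delta\alpha n/2$.

The event $\ell_i'(\beta)\in E$ says that the point $(\tilde x_i^2,\tilde x_i\tilde y_i)$ lies in a strip. Planar strips have finite VC dimension. Empirical and true probabilities therefore differ by $\mathcal O_p(\sqrt{\log n/n})$, uniformly over strips (Vapnik and Chervonenkis, 1971). This gives (b).

For (c), note that (a) implies $c_i\le\sqrt{Dn}$ and $|\ell_i'(\beta)|\le C\sqrt n$ for $|\beta|\le D'$. Rounding $\beta$ to a fixed grid of mesh at most $\omega/\sqrt{Dn}$ moves each value by at most $\omega$. If (a) holds and (c) fails, then at some grid point, $h$ values lie in an interval $[j\omega,(j+4)\omega]$ with $j$ an integer and $|j|\le C\sqrt n/\omega$.

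There are $\mathcal O(n^{1+4/\gamma})$ such pairs of a grid point and an interval. By independence, each has probability at most $\{nL(4\omega)^\gamma\}^h\le(4L/n)^h$. Any $h>1+4/\gamma$ gives (c).

The rest of the proof is deterministic on this event, so it applies to all $k\le(1-\alpha)n$ at once.

**Step 2: initial gap.** Let $\xi_t=\eta^\star-\eta_t\ge0$. By (a) and Cauchy–Schwarz,

$$0\le\eta_k^\star\le D^{3/2}\sqrt{k/n}.$$

In particular, $|\hat\beta-\eta^\star_k|\le D'$.

For the warm start, add one deleted observation $j$ to an optimal retained set $R$ for size $k$. The enlarged set has root $\eta_k^\star+f_j(\eta_k^\star)/c(R\cup\{j\})$. By (a), it follows that $\eta_{k-1}^\star\ge\eta_k^\star-C/\sqrt n$. In both cases,

$$\xi_0\le C\sqrt{\kappa/n},$$

where $\kappa=k$ for the default seed and $\kappa=1$ for the warm start.

**Step 3: contraction.** If $N=0$, then $U=1$. Otherwise, take $R^\star$ and $u_i$ as in Appendix A1, and let $t<N$. The inequality $f(R_t;\eta_t)\ge f(R^\star;\eta_t)$ reads $c(R_t)(\xi_t-\xi_{t+1})\ge c(R^\star)\xi_t$. Hence

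$$\xi_{t+1}\le\xi_t\,\frac{c(R_t)-c(R^\star)}{c(R_t)} .$$

Let $q=|R_t\setminus R^\star|$. By (a), $c(R_t)\le\sqrt D\,n$ and $c(R_t\setminus R^\star)\le\sqrt{qDn}$. Therefore

$$\xi_{t+1}\le(1-D^{-3/2})\,\xi_t\qquad\text{and}\qquad\xi_{t+1}\le D^{3/2}\sqrt{q/n}\;\xi_t . \tag{6}$$

Suppose $q\ge1$. For all $j\in R^\star\setminus R_t$ and $i\in R_t\setminus R^\star$,

$$0\le u_j(\eta^\star)\le u_j(\eta_t)\le u_i(\eta_t)=u_i(\eta^\star)+c_i\xi_t\le c_i\xi_t . \tag{7}$$

Some such $i$ has $c_i\le\sqrt{Dn/q}$. At $\eta^\star$, the $q$ scores of $R^\star\setminus R_t$ thus lie in an interval of length $\xi_t\sqrt{Dn/q}$. By (b),

$$q/n\le L\big(\xi_t\sqrt{Dn/q}\big)^\gamma+n^{-1/3}.$$

So either $q/n\le2n^{-1/3}$, or $(q/n)^2\le(q/n)^{1+\gamma/2}\le C\xi_t^\gamma$. Together with (6), this gives

$$\xi_{t+1}\le C\,\xi_t\max\{\xi_t^{\gamma/4},n^{-1/6}\}, \tag{8}$$

which also holds when $q=0$.

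Choose a constant $\tau\in(0,1/2]$ with $C\tau^{\gamma/8}\le1$, for the $C$ in (8). By Step 2 and the first part of (6), $\xi_t\le\tau\sqrt{\kappa/n}$ after $\mathcal O(1)$ updates. At that point, $\log(1/\xi_t)\ge\frac12\log(2n/\kappa)$.

For large $n$, (8) shows that each later update either multiplies $\log(1/\xi_t)$ by at least $1+\gamma/8$ or adds at least $\frac17\log n$ to it. Since $\log(2\sqrt{Dn}/\omega)=\mathcal O(\log n)$, we reach

$$\xi_t\le\frac{\omega}{2\sqrt{Dn}} \tag{9}$$

within $\mathcal O\big(1+\log\frac{\log2n}{\log(2n/\kappa)}\big)$ updates.

**Step 4: termination.** Once (9) holds, (7) shows that $R_t$ and $R^\star$ can differ only at indices with $|u_i(\eta^\star)|\le\omega/2$. By (c), there are fewer than $h$ such indices. The sets $R_t$ with $t<N$ are distinct, so at most $2^h+1$ further updates occur. Taking $\kappa=k$ and $\kappa=1$ proves the two claims. ∎
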